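\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Consumption and insurance above a given floor]
{Optimal investment-consumption and life insurance above a given capital floor: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof that option based portfolio insurance is admissible and optimal in the jump-diffusion model of Guambe and Kufakunesu with power utility. The floor is any continuous process with integrable supremum that is common to all competing strategies, the unrestricted plan has finite price, and the put is traded at its price under a fixed martingale measure. The proof uses no It\^o formula, smooth fit or integration by parts. An example shows that optimality fails if each competitor may lower the floor by its own consumption.
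\end{abstract}

\maketitle

\section{Introduction}

Life insurance entered the consumption-investment problem of Merton \cite{merton} with the work of Richard \cite{richard}. Lower bounds on wealth were studied by Tepl\'a \cite{tepla} and by El Karoui {\it et al.} \cite{ejl}, who solved the problem by option based portfolio insurance (OBPI). The investor holds a number $\varrho$ of units of the unrestricted optimal portfolio together with an American put, and raises $\varrho$ whenever the put reaches its exercise boundary. Kronborg and Steffensen \cite{ks} added consumption and life insurance. Guambe and Kufakunesu \cite{gk} carried the result to a jump-diffusion market with stochastic volatility. Their main result, \cite[Theorem 4.2]{gk}, states that the OBPI strategy is optimal for power utility.

In \cite{gk}, admissibility is obtained from It\^o's formula for the put price, using its generator, smooth fit and the claim that no time is spent on the boundary. For optimality the reader is referred to \cite{ks}. The established argument, which goes back to El Karoui and Jeanblanc-Picqu\'e \cite{ej} and to \cite{ejl}, linearizes the utility, integrates by parts against marginal utility, and uses the fact that $\varrho$ grows only when wealth is on the floor. El Karoui and Meziou \cite{em} obtained this ``flat-off'' property, and optimality of terminal wealth in the convex order, from their Max-Plus decomposition; see Cox and Hern\'andez-Hern\'andez \cite{ch} for a recent application.

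In this paper, we replace the verification argument by one inequality. Cap the spending of any plan that respects the floor at $y$ times the unrestricted spending. The price of the capped spending is then at most the initial total wealth minus the price of the put on $y$ units. The OBPI plan attains this bound for every $y$ above its initial number of units, and power utility is a mixture of caps. Both the attainment and admissibility follow from a single formula for the put price, which we prove from the textbook existence of an optimal stopping time. We need no smoothness of the put price, no flat-off condition and no integrability of marginal utility. Jumps and stochastic volatility cause no extra work.

The formula for the put price (Lemma \ref{lem:put}) is not new, and neither is the idea of proving it by differentiating in a parameter and integrating back. Both come from the theory of the Gittins index (Whittle \cite{whittle}, El Karoui and Karatzas \cite{ek}). They were developed by Bank and El Karoui \cite{be} and Bank and Besslich \cite{bb}, and applied to American options and guarantees by Bank and F\"ollmer \cite{bf} and in \cite{ejl,em}. The use of a stochastic order to compare insured portfolios is taken from \cite{em}, and testing such an order on caps is classical \cite{hlp}. What we add is the direct bound by the put price, which we have not seen used for this problem.

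Two points of interpretation matter. First, as in \cite{gk}, the put is an asset held at its price under the chosen martingale measure. We do not claim that the stock replicates it; for wealth constraints in incomplete markets without such an asset, see Mostovyi and S\^{\i}rbu \cite{ms}. Second, the floor $k(t,D(t))$ of \cite{gk} may depend on past spending through $D$. We prove optimality among all plans that stay above the floor which the put insures. If each competitor may instead recompute $D$ from its own spending, the statement is false (Proposition \ref{prop:counter}). For floors that do not depend on the plan, such as $k=0$, the two readings coincide.

Section 2 describes the market and the admissible plans, and Section 3 the unrestricted plan. Section 4 contains the proof, followed by a separate discussion of floors that depend on spending. Section 5 concludes.

\section{The financial model}

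Let $\{\F_t\}_{0\le t\le T}$ be the augmented filtration generated, under $\mathbb P$, by Brownian motions $W_1,W_2$, possibly correlated, and an independent Poisson process $N$ with deterministic integrable intensity. The bank account, the economic factor and the stock follow
\begin{gather*}
dB=rB\,dt,\qquad dZ=\eta(Z)\,dt+dW_1,\\
dS(t)=S(t-)\bigl[\alpha\,dt+\beta\,dW_1+\sigma\,dW_2+\gamma\,dN\bigr],
\end{gather*}
where $\alpha,\beta,\sigma$ and $\gamma>-1$ are functions of $(t,Z(t))$. Fix a measure $\Q\sim\mathbb P$ under which $S/B$ is a local martingale. Let $\Lambda$ be its density process and write $\EQ_t=\EQ[\,\cdot\mid\F_t]$. In \cite{gk}, $\Q$ is the dual optimizer $\Q^{\hat\psi}$, but we do not use this. We need only two standard properties of the filtration: $\F_0$ is trivial, and $\Q$-martingales are quasi-left-continuous, that is, a.s.\ continuous along increasing sequences of stopping times.

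The interest rate $r$, the time preference $\rho$, the force of mortality $\mu\ge0$ and the income rate $\ell\ge0$ are deterministic and integrable. For an initial wealth $x_0>0$, set
\[
R(t)=e^{-\int_0^t(r+\mu)ds},\qquad g(t)=\frac1{R(t)}\int_t^TR(s)\ell(s)\,ds,\qquad y_0=x_0+g(0).
\]
A policyholder who consumes at rate $c$, insures the sum $p$ and keeps the amount $\pi$ in the stock has wealth $X$ given by
\begin{equation}\label{wealth}
dX=\bigl[(r+\mu)X+\ell-c-\mu p\bigr]dt+\pi\Bigl[\frac{dS(t)}{S(t-)}-r\,dt\Bigr].
\end{equation}
Since options will also be held, we work with a larger class of plans.

\begin{definition}\label{def:adm}
A {\it plan} $(c,p,X)$ consists of measurable adapted processes $c,p\ge0$ and a right-continuous adapted process $X$. It is {\it admissible} if $X(0)=x_0$, $X+g\ge0$ and
\begin{equation}\label{M}
M(t):=R(t)\bigl(X(t)+g(t)\bigr)+\int_0^tR(s)\bigl(c(s)+\mu(s)p(s)\bigr)ds
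\end{equation}
is a $\Q$-supermartingale. It is {\it self-financing} if, in addition, $M$ is a $\Q$-martingale.
\end{definition}

Every solution of \eqref{wealth} with $X(0)=x_0$ and $X+g\ge0$ is admissible. Indeed, $M$ is then a stochastic integral of $S/B$ that is bounded below, hence a local martingale \cite{as} and a supermartingale. The martingale property of $M$ is the criterion \cite[(2.21)--(2.22)]{gk} by which the OBPI strategy is called admissible there.

Let $u(x)=x^\delta/\delta$ with $\delta<1$, $\delta\ne0$ and $u(0)=u(0+)$, and let $w(t)=e^{-\kappa t-\int_0^t(\rho+\mu)ds}$ for a constant $\kappa$. After averaging over the independent time of death, the expected utility of a plan is
\begin{equation}\label{J}
J(c,p,X)=\mathbb E\Bigl[\int_0^Tw(t)\bigl[u(c(t))+\mu(t)u(p(t))\bigr]dt+w(T)u(X(T))\Bigr].
\end{equation}
It is always defined in $[-\infty,\infty]$, because $u$ has constant sign.

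\section{The unrestricted problem}

For $\zeta>0$, define $c^*=p^*$ by the first order condition
\begin{equation}\label{foc}
w(t)\,c^*(t)^{\delta-1}=\zeta R(t)\Lambda(t),\qquad 0\le t\le T,
\end{equation}
and take $c^*(T)$ as the terminal wealth. We collect the discounted payments of this plan in the random measure
\[
m(dt)=R(t)c^*(t)\bigl[(1+\mu(t))\,dt+\varepsilon_T(dt)\bigr]\quad\text{on }[0,T],
\]
where $\varepsilon_T$ is the unit mass at $T$. Integrals against $m$ without limits are over $[0,T]$. As is implicit in \cite{gk}, we assume:
\begin{itemize}
\item[${\bf(A_1)}$] The price $\EQ[m([0,T])]$ is finite, and $\zeta$ is chosen to make it equal to $y_0$.
\end{itemize}
Define
\[
Y(t)=\EQ_t\bigl[m([t,T])\bigr],\qquad Y^*=Y/R,\qquad X^*=Y^*-g,\qquad\mathcal H=Y^*/c^*.
\]
We call $Y^*$ the {\it fund}. Its discounted value $Y$ is a martingale minus the continuous increasing process $m([0,t))$, so it is a quasi-left-continuous supermartingale, with $Y(0)=y_0$. It dominates the strictly positive martingale $\EQ_t[Y(T)]$, so $\inf_tY(t)>0$ a.s.

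Stopping times take values in $[0,T]\cup\{\infty\}$. With $Y(\infty)=0$ and $[\infty,T]=\emptyset$, optional sampling gives
\begin{equation}\label{Ytau}
Y(\tau)=\EQ\bigl[m([\tau,T])\mid\F_\tau\bigr].
\end{equation}

\begin{remark}
These are the formulas that define the unrestricted solution in \cite[Theorem 3.1 and (2.19)]{gk}. We do not assume its optimality, which is the case $K=0$ of Theorem \ref{thm:main}. When a stock position finances the fund through \eqref{wealth}, we call it $\pi^*$. The closed forms proposed for $\mathcal H$ and $\pi^*$ in \cite{gk} are neither used nor verified here.
\end{remark}

\section{The restricted control problem}

We now maximize \eqref{J} over the admissible plans that satisfy the capital guarantee
\begin{equation}\label{floor}
X(t)\ge k(t,D(t)),\qquad 0\le t\le T.
\end{equation}
Write $K(t)=R(t)[k(t,D(t))+g(t)]$ for the discounted strike, and set $K(\infty)=0$. We assume:
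\begin{itemize}
\item[${\bf(A_2)}$] $K$ is a continuous adapted process on $[0,T]$, the same for all competing plans, and $\EQ[\sup_tK(t)^+]<\infty$.
\end{itemize}
The two guarantees of \cite{gk} are $k=0$ and, for a deterministic rate $r^{(g)}\le r$,
\begin{equation}\label{rate}
k(t,D(t))=x_0e^{\int_0^t(r^{(g)}+\mu)dv}+\int_0^te^{\int_s^t(r^{(g)}+\mu)dv}\bigl[\ell(s)-c(s)-\mu(s)p(s)\bigr]ds.
\end{equation}
In both cases $K$ is continuous and bounded above by a constant. In \eqref{rate} the floor may be generated by any one plan, including the insured plan itself; see Section \ref{sec:rate}.

The discounted price of the American put on $y\ge0$ units of the fund is
\begin{equation}\label{put}
P(t,y)=\esssup_{t\le\tau\le T}\EQ_t\bigl[(K(\tau)-yY(\tau))^+\bigr].
\end{equation}
We use the basic theorem of optimal stopping \cite[Theorem 2.2]{ps}: {\it if a nonnegative adapted reward on $[0,T]$ is right-continuous, quasi-left-continuous and has an integrable supremum, then its value process has a right-continuous version, which is a supermartingale dominating the reward, and it is optimal to stop at the first time from $t$ on at which the two are equal.}

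Since $Y$ is a positive supermartingale,
\begin{equation}\label{lip}
0\le P(t,y)-P(t,z)\le(z-y)Y(t),\qquad 0\le y\le z.
\end{equation}
We choose right-continuous versions for rational $y$ and extend them by continuity in $y$. Then, outside one null set, \eqref{lip} holds for all $t,y,z$ and every $P(\cdot,y)$ is right-continuous.

The exercise boundary is $b(t)=L(t)Y^*(t)$, where\footnote{In \cite{gk} the boundary is written with the positive part of the payoff. Taken literally, this counts worthless puts as exercised and gives $b(T)=\infty$. We use the identity that \cite{gk} applies on the stopping region. The two conditions agree whenever the put has positive value.}
\[
L(t)=\sup\{y\ge0:\ P(t,y)=K(t)-yY(t)\},\qquad\sup\emptyset=0.
\]
By \eqref{lip}, the function $y\mapsto yY(t)+P(t,y)-K(t)\ge0$ is continuous and nondecreasing. Hence, for $y>0$,
\begin{equation}\label{exercise}
L(t)\ge y\iff P(t,y)=K(t)-yY(t).
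\end{equation}
In particular $L\le K^+/Y$, and the set $\{t:L(t)\ge y\}$ is progressive and closed under decreasing limits.

The OBPI plan of \cite{gk} is given by
\begin{gather}
\varrho(t)=\varrho_0\vee\sup_{s\le t}L(s),\qquad
\hat c=\hat p=\varrho\,c^*=\frac{\varrho Y^*}{\mathcal H},\label{obpi}\\
\hat X(t)=\varrho(t)Y^*(t)+\frac{P(t,\varrho(t))}{R(t)}-g(t),\label{Xhat}
\end{gather}
where $\varrho_0\ge0$ solves the budget equation
\begin{equation}\label{budget}
\varrho_0y_0+P(0,\varrho_0)=y_0.
\end{equation}
By the properties just listed, $\varrho$ and $\hat X$ are finite, adapted and right-continuous. The plan holds $\varrho$ units of the fund and the put written on them. When $\pi^*$ finances the fund, these units carry the stock position $\hat\pi(t)=\varrho(t-)\pi^*(t)$.

Equation \eqref{budget} has a root in $[0,1]$ as soon as some admissible plan satisfies \eqref{floor}. For such a plan $K^+\le M$, so the left side, which is continuous, is at most $y_0$ at $0$ and at least $y_0$ at $1$.

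\begin{lemma}\label{lem:put}
Assume ${\bf(A_1)}$--${\bf(A_2)}$ and fix $t\in[0,T]$. For $z>0$ let $\tau_z=\inf\{s\in[t,T]:L(s)\ge z\}$, with $\inf\emptyset=\infty$. Then
\begin{equation}\label{opt}
P(t,z)=\EQ_t\bigl[K(\tau_z)-zY(\tau_z)\bigr].
\end{equation}
Moreover, for every finite $\F_t$-measurable $y\ge0$,
\begin{equation}\label{formula}
P(t,y)=\EQ_t\int_{[t,T]}\Bigl(\sup_{t\le v\le s}L(v)-y\Bigr)^+m(ds).
\end{equation}
\end{lemma}

\begin{proof}
If $\tau_z<\infty$, the infimum is attained, so $P(\tau_z,z)=K(\tau_z)-zY(\tau_z)$. Hence the optimal time $\vartheta$, at which $P(\cdot,z)$ first equals $(K-zY)^+$, satisfies $\vartheta\le\tau_z$. On $\{\vartheta<\tau_z\}$ we have $P(\vartheta,z)=0$ by \eqref{exercise}, and a nonnegative supermartingale stays at zero once it gets there. So $K(\tau_z)-zY(\tau_z)=(K(\vartheta)-zY(\vartheta))^+$ in all cases, which proves \eqref{opt}.

Using $\tau_z$ for the put on a constant number $y\ge0$ of units gives
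\[
P(t,y)\ge P(t,z)-(y-z)\,\EQ_t[Y(\tau_z)].
\]
Fix $F\in\F_t$. The continuous function $f(y)=\EQ[\mathbf 1_FP(t,y)]$ thus has a supporting line of slope $-\EQ[\mathbf 1_FY(\tau_z)]$ at every $z>0$. It is therefore convex, and its increments are the integrals of these slopes. Also $f(y)\le\EQ[\sup_s(K(s)-yY(s))^+]\to0$ as $y\to\infty$, by dominated convergence. By \eqref{Ytau} and Tonelli's theorem,
\[
f(y)=\int_y^\infty\EQ\bigl[\mathbf 1_F\,m([\tau_z,T])\bigr]dz
=\EQ\Bigl[\mathbf 1_F\int_{[t,T]}\int_y^\infty\mathbf 1_{\{\tau_z\le s\}}\,dz\,m(ds)\Bigr].
\]
The indicator is $1$ for $z<\sup_{[t,s]}L$ and $0$ for $z>\sup_{[t,s]}L$. This proves \eqref{formula} for constant $y$, hence for countably valued $y$. The general case follows by approximating $y$ from above.
\end{proof}

\begin{proposition}\label{prop:adm}
Assume ${\bf(A_1)}$--${\bf(A_2)}$ and let $\varrho_0\ge0$ solve \eqref{budget}. Then $(\hat c,\hat p,\hat X)$ is admissible, self-financing and satisfies \eqref{floor}. Moreover, $\hat X(T)=\varrho(T)c^*(T)$ and
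\begin{equation}\label{attained}
\EQ\int(\varrho\wedge y)\,dm=y_0-P(0,y),\qquad y\ge\varrho_0.
\end{equation}
\end{proposition}

\begin{proof}
For $y\ge\varrho_0$, formula \eqref{formula} reads $P(0,y)=\EQ\int(\varrho-y)^+dm$. At $y=\varrho_0$, this and \eqref{budget} give $\EQ\int\varrho\,dm=y_0$. Subtracting the two identities gives \eqref{attained}.

Next, take $y=\varrho(t)$ in \eqref{formula} and add $\varrho(t)Y(t)$ to get
\[
R(t)\bigl(\hat X(t)+g(t)\bigr)=\EQ_t\int_{[t,T]}\varrho\,dm\ \ge0.
\]
Hence $\hat X(0)=x_0$, $\hat X(T)=\varrho(T)c^*(T)$, and the process \eqref{M} is the martingale $\EQ_t\int\varrho\,dm$. Finally, \eqref{floor} holds because $P(t,y)\ge K(t)-yY(t)$.
\end{proof}

We can now prove \cite[Theorem 4.2]{gk}.

\begin{theorem}\label{thm:main}
Assume ${\bf(A_1)}$--${\bf(A_2)}$ and let $\varrho_0\ge0$ solve \eqref{budget}. Then the OBPI plan \eqref{obpi}--\eqref{Xhat} maximizes $J$ over all admissible plans that satisfy \eqref{floor}.
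\end{theorem}

\begin{proof}
Let $(c,p,X)$ be such a plan. Measure its spending relative to the unrestricted plan by
\[
q(t)=\frac{c(t)+\mu(t)p(t)}{(1+\mu(t))c^*(t)}\quad(t<T),\qquad q(T)=\frac{X(T)}{c^*(T)}.
\]
Concavity gives $u(c)+\mu u(p)\le(1+\mu)u(qc^*)$, with equality if $c=p$, and \eqref{foc} gives $w\,u(qc^*)=\zeta\Lambda Rc^*u(q)$. Therefore
\begin{equation}\label{reduce}
J(c,p,X)\le\zeta\,\EQ\int u(q)\,dm,\qquad J(\hat c,\hat p,\hat X)=\zeta\,\EQ\int u(\varrho)\,dm.
\end{equation}

We claim that
\begin{equation}\label{caps}
\EQ\int(q\wedge y)\,dm\le\EQ\int(\varrho\wedge y)\,dm\qquad\text{for all }y>0.
\end{equation}
For $y\le\varrho_0$ this is clear, since $\varrho\wedge y=y$. For $y>\varrho_0$, let $\tau=\tau_y$ be as in Lemma \ref{lem:put} with $t=0$. Then
\[
\int_{[0,\tau)}q\,dm+K(\tau)\le M(\tau\wedge T).
\]
On $\{\tau\le T\}$ this is the guarantee \eqref{floor}, and on $\{\tau=\infty\}$ it is an equality. Also $\EQ[M(\tau\wedge T)]\le y_0$. Bounding $q\wedge y$ by $q$ before $\tau$ and by $y$ from $\tau$ on, and using \eqref{Ytau} and \eqref{opt}, we get
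\begin{align*}
\EQ\int(q\wedge y)\,dm&\le\EQ\Bigl[\int_{[0,\tau)}q\,dm+yY(\tau)\Bigr]\\
&\le y_0-\EQ\bigl[K(\tau)-yY(\tau)\bigr]=y_0-P(0,y).
\end{align*}
By \eqref{attained}, this is \eqref{caps}.

Finally, direct integration shows that, for $x\ge0$,
\[
u(x)=(1-\delta)\int_0^\infty\bigl(x\wedge y-y\mathbf 1_{\{\delta<0\}}\bigr)\,y^{\delta-2}\,dy.
\]
The integrand has constant sign and $\EQ[m([0,T])]$ is finite. So Tonelli's theorem and \eqref{caps} give $\EQ\int u(q)\,dm\le\EQ\int u(\varrho)\,dm$, and \eqref{reduce} completes the proof.
\end{proof}

\subsection{Results on the rate of return guarantee}\label{sec:rate}

Nothing above depends on this subsection. It settles two questions of interpretation which arise because the floor \eqref{rate} depends on spending.

The first is how the put is priced when the floor is generated by the insured plan itself. Let $G(t)=e^{-\int_0^t(r-r^{(g)})ds}$, a nonincreasing function. For a process $a\ge0$, the spending $c=p=ac^*$ generates the discounted strike
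\[
K^a(t)=K^0(t)-G(t)\int_{[0,t)}\frac aG\,dm,
\]
where $K^0$ is deterministic and continuous. If the put has the strike $K=K^\varrho$, Theorem \ref{thm:main} applies directly. The Markovian notation of \cite{gk} also allows the put on $y$ units to be priced at time $t$ as if spending were to continue at $yc^*$. Its strike is then $K^{t,y}:=K^a$, with $a=\varrho$ before $t$ and $a=y$ from $t$ on. Let $\tilde P(t,y)$ and $\tilde L(t)$ be the resulting price and boundary.

Under either convention, \eqref{obpi} becomes an equation for $\varrho$. The statement in \cite{gk} takes a solution as given, and so do we. The second convention leads to no new strategy.

\begin{proposition}\label{prop:proj}
Assume ${\bf(A_1)}$. Suppose that a finite adapted process $\varrho$ satisfies \eqref{obpi} and \eqref{budget} with $\tilde L,\tilde P$ in place of $L,P$. Then it satisfies them with the $L,P$ of the strike $K=K^\varrho$, and $\tilde P(t,\varrho(t))=P(t,\varrho(t))$. Hence Proposition \ref{prop:adm} and Theorem \ref{thm:main} apply to it, with the common strike $K^\varrho$.
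\end{proposition}

\begin{proof}
On $[t,T]$ we have $K^{t,y}=K^y+Gd$ with $d=\int_{[0,t)}(y-\varrho)G^{-1}dm$. The value processes of the rewards $(K^y+Gd-yY)^+$ are pathwise Lipschitz in $(y,d)$, uniformly in time. Choosing versions for rational $(y,d)$ as before gives a version of $\tilde P$ that is right-continuous in $t$. It satisfies \eqref{lip}, because $0\le K^{t,y}(s)-K^{t,z}(s)\le(z-y)m([t,s))$ and $\EQ_t[m([t,\tau))+Y(\tau)]=Y(t)$. So \eqref{exercise} holds for $\tilde L,\tilde P$, and $\varrho$ is right-continuous.

On $\{y\le\varrho(t)\}$ we have $K^{t,y}\ge K$, so $\tilde P(t,y)\ge P(t,y)$.

On $\{y>\varrho(t)\}$ let $\vartheta=\inf\{s\in[t,T]:\tilde L(s)\ge y\}$. Since $\varrho\le y$ before $\vartheta$, we have $K^{t,y}\le K$ before $\vartheta$ and $K^{t,y}\le K^{\vartheta,y}$ from $\vartheta$ on. Also $\tilde P(\vartheta,y)=K(\vartheta)-yY(\vartheta)$ if $\vartheta\le T$. Conditioning at $\vartheta$ on $\{\vartheta\le\tau\}$ therefore gives, for every stopping time $t\le\tau\le T$,
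\[
\EQ_t\bigl[(K^{t,y}-yY)^+(\tau)\bigr]\le\EQ_t\bigl[(K-yY)^+(\tau\wedge\vartheta)\bigr].
\]
So $\tilde P(t,y)\le P(t,y)$ on this event.

By right-continuity in $t$ and continuity in $y$, both comparisons hold for all $(t,y)$ simultaneously, with equality at $y=\varrho(t)$. By \eqref{exercise}, the first gives $\tilde L\le L$ and the second gives $L\le\varrho$. Hence $\varrho(t)=\varrho_0\vee\sup_{s\le t}L(s)$. Finally, $P(0,\varrho_0)=\tilde P(0,\varrho_0)$: either $\varrho_0=\varrho(0)$, or $\varrho_0<\tilde L(0)\le L(0)$ and both prices equal $K(0)-\varrho_0y_0$.
\end{proof}

The second question is whether each competitor may use its own $c$ and $p$ in \eqref{rate}. Under that reading the optimality statement fails, already in a Black--Scholes market.

\begin{proposition}\label{prop:counter}
Let $T=1$, $x_0=2$, $r=r^{(g)}=\mu=\rho=\kappa=\ell=0$, $\beta=\gamma=0$ and $\sigma=1$. Let $\alpha$ be constant and $\Lambda(t)=e^{-\alpha W_2(t)-\alpha^2t/2}$. Require each admissible plan to satisfy only the guarantee \eqref{rate} generated by its own spending.
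\begin{enumerate}
\item[(i)] If $\alpha\ne0$, no plan with $c=\varrho c^*$ and $\varrho$ nondecreasing is optimal.
\item[(ii)] If $\alpha=0$, there is an OBPI plan with $\varrho_0=\frac12$ that generates its own strike and is not optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
The guarantee reads $M(t)=X(t)+\int_0^tc\,ds\ge2=M(0)$. Since $M$ is a supermartingale, it is constant, and so $\int_0^1c\,dt+X(1)=2$ a.s. By strict concavity, $J\le2u(1)$, with equality only if $c=1$ a.e. The choice $c=1$, $\pi=0$ meets its own guarantee and attains this bound.

(i) Here $c^*$ is a constant multiple of $\exp\{(\alpha W_2(t)+\alpha^2t/2)/(1-\delta)\}$. If $\varrho c^*=1$ a.e.\ with $\varrho$ nondecreasing, then a Brownian motion with drift has monotone paths, which is impossible.

(ii) Here $c^*=1$ and $Y(t)=2-t$. Take $K(t)=2-t/2$. The payoff $K(t)-yY(t)=2-2y+(y-\frac12)t$ is positive and nonincreasing in $t$ for $y\le\frac12$, and strictly increasing for $y>\frac12$. So $L=\frac12$ on $[0,1)$, and $\varrho_0=\frac12$ solves \eqref{budget}. The OBPI plan consumes at rate $\frac12$, which generates exactly this $K$. Since its consumption rate is not $1$, it is not optimal.
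\end{proof}

\section{Conclusion}

For power utility and a common floor, under ${\bf(A_1)}$--${\bf(A_2)}$, admissibility and optimality of the OBPI plan follow from the formula \eqref{formula} for the put price and the comparison \eqref{caps} of capped spending. The dynamics of the market enter only through the pricing measure and the existence of optimal exercise times. The requirement that the floor be common to all competitors cannot be dropped.

\end{document}
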